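# Identifiability Theorem for Underdetermined 𝕂-Independent Subspace Analysis with Spherically Symmetric Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real and complex Independent Subspace Analysis (𝕂-ISA, 𝕂 ∈ {ℝ, ℂ}) is studied without assuming that the mixing is invertible. The observation is a finite sum $\sum_m A_ms^m$ of linear images of independent, non-normal, spherically symmetric sources, plus normal noise. If the matrices $A_mA_m^*$ are nonzero and pairwise non-proportional, we prove that the distribution of the observation determines their number, and each of them up to scale. No moments or densities are needed. Any finite number of sources may be seen through two sensors, and every source may fill the whole observation space.

We then construct a cost function from 1-dimensional projections, in which the source distributions do not appear. Given the number of sources and a lower bound on the distances between the normalized matrices, its minimizer has mean squared error $O(1/T)$ for $T$ samples. This needs a non-degeneracy condition, which holds for (i) Gaussian scale mixtures and (ii) sources with all moments finite. Finally, for non-vanishing characteristic functions, we determine exactly which mixings make the distributions of the source images unique up to normal summands.

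## 1 Introduction

Independent Component Analysis (ICA) [1] recovers independent scalar sources from their linear mixtures. In Independent Subspace Analysis (ISA) [2,3] the sources are vectors, and spherical symmetry is a standard model for them [3]. Szabó, Póczos and Lőrincz [4] showed that for real and complex spherical sources the ISA task reduces to ICA followed by a permutation. They also proved a uniqueness theorem for complex ISA, following [5]. Both results need an invertible mixing matrix. The second also needs *admissibility*: every block of the matrix must be invertible or zero.

Invertibility means that the sources occupy linearly independent subspaces. This fails when sources outnumber sensors. In a reverberant room it fails more radically: a source is then commonly described by a *full-rank* spatial covariance matrix [6], so all sources occupy the same subspace. One may ask whether independence still tells them apart.

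For scalar sources the underdetermined problem is well understood. Identifiability was established by Kagan, Linnik and Rao [7] and by Eriksson and Koivunen [8,9]; see [10] for models with a normal source. Estimators based on the characteristic function are given in [11,12]. The classical argument removes a source by differentiating in a direction orthogonal to it. A full-rank source has no such direction.

Two special cases of the full-rank problem are close to earlier work. Sums of elliptical stable vectors were studied by Press [13]. If all moments exist, the cumulants of the observation are combinations of powers of quadratic forms. High powers of non-proportional polynomials are linearly independent [14,15], which offers another route to identifiability in that case. Algorithms for generic power sums are given in [16]. We know of no earlier treatment of arbitrary, unknown spherical distributions.

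For independent non-normal spherical sources with nonzero, pairwise non-proportional matrices $A_mA_m^*$, we prove the following.

- The number of sources and the matrices $A_mA_m^*$ are identifiable up to order and scale (Theorem 1). A Skitovich–Darmois theorem for spherical vectors follows, with no admissibility condition.
- Under a non-degeneracy condition, the normalized matrices can be estimated at the parametric rate from 1-dimensional projections (Theorem 2). Their number and a lower bound on their distances are assumed known.
- For non-vanishing characteristic functions, a linear independence criterion characterizes the mixings for which the distributions of the source images are unique up to normal summands (Theorem 3).

Section 2 collects the tools. Section 3 defines the model and the cost function. Section 4 proves Theorems 1 and 2. Section 5 gives sufficient conditions for non-degeneracy, and Section 6 concludes. Theorem 3 is in the Appendix.

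## 2 Basic Concepts: Spherical Variables, Shapes, Log-Power Sums

We identify $\mathbb K^N$ with $\mathbb R^n$, where $n=N$ or $n=2N$, using $\langle t,z\rangle=\Re(t^*z)$. The characteristic function of $z$ is $\varphi_z(t)=Ee^{i\langle t,z\rangle}$. Degenerate normal variables count as normal.

A variable $s\in\mathbb K^d$ is *spherical* if its distribution is invariant under all orthogonal (𝕂 = ℝ) or unitary (𝕂 = ℂ) maps. In both cases $\varphi_s$ is real and depends only on the norm. Near the origin,
$$\varphi_s(u)=\exp g(\|u\|^2),$$
where $g$ is continuous and $g(0)=0$. We call $g$ the *radial exponent* of $s$.

Two classical facts are used [7,17].

- *Marcinkiewicz' theorem:* if a characteristic function equals the exponential of a polynomial near 0, then the distribution is normal.
- *Cramér's theorem:* if a sum of independent variables is normal, then so is each summand.

A *shape* is a positive semidefinite quadratic form $Q$ on $\mathbb R^n$ with trace 1. We write $Q(t)$ for its value and $Qt$ for the action of its matrix. Distinct shapes are not proportional.

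Let $\theta=x\,\frac{d}{dx}$. A *log-power sum* is a finite linear combination of the functions
$$x^\alpha\ln^lx\qquad(\alpha\in\mathbb C,\ l=0,1,\dots).$$
These functions are linearly independent on every subinterval of $(0,\infty)$. On such an interval, the log-power sums are exactly the distributions $h$ with $\Delta(\theta)h=0$ for some nonzero polynomial $\Delta$. They continue analytically along every path in $\mathbb C\setminus\{0\}$.

*Note 1.* If a branch of a log-power sum extends holomorphically to 0, then the sum is a polynomial. Indeed, its Taylor coefficients satisfy $\Delta(k)c_k=0$.

## 3 The Underdetermined 𝕂-ISA Model

### 3.1 The Equations

The observation $z\in\mathbb K^N$ is
$$z=\sum_{m=1}^MA_ms^m+\nu,\qquad A_m\in\mathbb K^{N\times d_m}.\tag{1}$$
We assume the following throughout.

1. The variables $s^1,\dots,s^M,\nu$ are independent.
2. Every $s^m$ is spherical and not normal.
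3. The noise $\nu$ is normal with mean zero. Its covariance on $\mathbb R^n$ is arbitrary and unknown.
4. Every $A_m$ is nonzero and is scaled so that $Q_m(t)=\|A_m^*t\|^2$ is a shape. The shapes $Q_1,\dots,Q_M$ are distinct.

Let $g_m$ be the radial exponent of $s^m$, and let $C$ be the covariance form of $\nu$. Near the origin,
$$\ln\varphi_z(t)=\sum_mg_m(Q_m(t))-\tfrac12C(t).\tag{2}$$

For identifiability we also allow *interference*:
$$z=\sum_{m=1}^MA_ms^m+\nu+\sum_je^j.\tag{3}$$
The finitely many $e^j$ are independent of each other and of the other variables. Each has an arbitrary distribution on a proper subspace $V_j$ of $\mathbb R^n$.

### 3.2 Ambiguities of the Model

The distribution of $A_ms^m$ depends on $A_m$ only through $A_mA_m^*$, and a scale factor can be moved into the source. So the shape is the natural object to identify. Sources of the same shape add up to one source of that shape, and normal sources cannot be told from noise. This explains assumptions 2 and 4.

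*Note 2.* Invariance under 90° rotation is another sufficient condition in [4], but it cannot replace spherical symmetry here. Let $\xi_1,\dots,\xi_4$ be i.i.d., symmetric and non-normal, and let $z=\sum_ia_i\xi_i\in\mathbb R^2$. Every pair $(\xi_i,\xi_j)$, $i\ne j$, has this invariance. For generic $a_i$, different pairings give different shapes.

### 3.3 The Cost Function

Consider model (1) and write $\varphi=\varphi_z$. Let $\mathbf R=(R_1,\dots,R_K)$ be $K\ge1$ distinct candidate shapes. Let $\mathbf t=(t_0,\dots,t_K)$ with $t_i\in\mathbb R^n$. For a permutation $\sigma$ of $\{0,\dots,K\}$ put
$$\pi_\sigma=\prod_{l=1}^KR_l(t_{\sigma(l)}),\qquad w_\sigma=\sqrt{\pi_\sigma}\;t_{\sigma(0)}.$$
Define
$$D(\mathbf R,\mathbf t)=\prod_{\sigma\text{ even}}\varphi(2w_\sigma)\prod_{\sigma\text{ odd}}\varphi(w_\sigma)^4-\prod_{\sigma\text{ odd}}\varphi(2w_\sigma)\prod_{\sigma\text{ even}}\varphi(w_\sigma)^4.\tag{4}$$
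The cost function is
$$J(\mathbf R)=\big(E\,D(\mathbf R,\mathbf t)^2\big)^{1/2},\tag{5}$$
where $t_0,\dots,t_K$ are independent and uniform on the unit ball.

For fixed $\mathbf t$, expression (4) involves only the 1-dimensional distributions of the projections $\langle t_i,z\rangle$. For $K=1$ it tests that all unit projections of a spherical variable have the same distribution, which is the property used in [4]. The alternating product extends this test to several overlapping sources.

## 4 The Identifiability and Estimation Theorems

Section 4.1 proves three lemmas. Section 4.2 derives identifiability from them. Section 4.3 connects them to the cost function, and Section 4.4 proves the estimation theorem.

### 4.1 Dilation-Type Relations

**Lemma 1 (Restriction to lines).** *Let $Q_1,\dots,Q_L$ be distinct shapes. For $(a,v)$ outside a proper algebraic set, the polynomials $q_m(\tau)=Q_m(a+\tau v)$ have degree 2, are positive at 0, and no two of them share a complex root. The roots of $q_m$ are simple and non-real if $Q_m$ has rank at least 2. Otherwise $q_m$ has a real double root.*

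*Proof.* Require $Q_m(a)Q_m(v)\neq0$, and $Q_m(a)Q_k(v)\ne Q_k(a)Q_m(v)$ for $k\ne m$. For rank at least 2, also require that the Gram determinant of $a,v$ with respect to $Q_m$ be nonzero. Each requirement excludes the zeros of a nonzero polynomial. The $q_m$ are then nonnegative, pairwise non-proportional quadratics with roots of the stated kind. Two nonnegative quadratics with a common root are proportional. ∎

**Lemma 2 (Independence of powers).** *Let $Q_1,\dots,Q_L$ be distinct shapes, let $\alpha\in\mathbb C\setminus\mathbb Z$, and let $P_m$ be complex polynomials. If $\sum_mP_mQ_m^\alpha=0$ wherever all $Q_m$ are positive, then every $P_m$ is zero.*

*Proof.* Suppose $P_1\neq0$. Take a line as in Lemma 1 with $P_1(a)\ne0$, and let $\tau_*$ be a root of $q_1$.

If $\tau_*$ is not real, continue the relation analytically towards $\tau_*$. The terms with $m\ge2$ are holomorphic there. Hence $(\tau-\tau_*)^\alpha$ is meromorphic at $\tau_*$, so $\alpha\in\mathbb Z$.

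If $\tau_*$ is real, the terms with $m\ge 2$ are analytic at $\tau_*$. Hence $|\tau-\tau_*|^{2\alpha}$ agrees with one meromorphic function on both sides of $\tau_*$, so $2\alpha$ is an even integer.

Both cases contradict the assumption on $\alpha$. ∎

The next lemma replaces differentiation in an orthogonal direction. Reducing a functional equation to differential equations goes back to Abel. The use of a one-parameter symmetry to obtain exponential polynomials is familiar from web geometry [18].

**Lemma 3 (Dilation lemma).** *Let $q_1,\dots,q_L$ be pairwise non-proportional real polynomials, positive on the closure of an open ball $U$ in some Euclidean space. For each $m$, let $\rho_{m,j}$ be finitely many linearly independent rational functions without poles in $U$. Let $h_{m,j}$ be distributions on $(0,\varepsilon)$. Suppose that for every $t\in U$*
$$\sum_{m,j}\rho_{m,j}(t)\,h_{m,j}\big(r\,q_m(t)\big)=0\tag{6}$$
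*as a distribution in $r\in(0,r_0)$. Then every $h_{m,j}$ is a log-power sum near 0. If $\varepsilon=r_0=\infty$, this holds on the whole half-line.*

*Proof.* Fix an irrational $\beta$. We first show that the functions $\rho_{m,j}q_m^\beta$ are linearly independent on $U$.

Otherwise, take a shortest relation $\sum_mf_m=0$, where $f_m=\rho_mq_m^\beta$ with $\rho_m$ rational and nonzero. It has at least two terms. Divide by one of them, $f_k$, and differentiate. The logarithmic derivatives of $f_m/f_k$ are rational, so we obtain a shorter relation, which must be trivial. Hence $f_m/f_k$ is locally constant, and $(q_m/q_k)^\beta$ is rational for some $m\ne k$.

Restrict to a line on which $q_m/q_k$ is not constant. The logarithmic derivative of $(q_m/q_k)^\beta$ has an irrational residue there. That of a rational function has only integer residues, a contradiction.

Next, for a multi-index $\gamma$ define
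$$p_{\gamma,m,j}(t,\alpha)=q_m^{-\alpha}\,\partial_t^\gamma\big(\rho_{m,j}q_m^\alpha\big).$$
This is a polynomial in $\alpha$. Paired with a test function in $r$, each term of (6) is smooth in $t$, and
$$\partial_{t_i}\big[h(rq)\big]=\frac{\partial_{t_i}q}{q}\;r\partial_r\big[h(rq)\big].$$
Differentiating (6) at a fixed point $t^0\in U$ therefore gives, for every $\gamma$,
$$\sum_{m,j}p_{\gamma,m,j}(t^0,r\partial_r)\,\big[h_{m,j}(rq_m(t^0))\big]=0.\tag{7}$$

The analytic functions $\rho_{m,j}q_m^\beta$ have linearly independent Taylor series at $t^0$. So (7) has a square subsystem whose determinant $\Delta(\alpha)$ satisfies $\Delta(\beta)\ne0$. All operators in (7) commute, and Cramer's rule yields
$$\Delta(r\partial_r)\big[h_{m,j}(rq_m(t^0))\big]=0\qquad(0<r<r_0)$$
for all $m,j$. ∎

### 4.2 Proof of the Identifiability Theorem

The theorem follows from the next claim, in which $I=0$ is allowed.

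**Proposition 1.** *Let $Q_1,\dots,Q_L$ be distinct shapes, and let $b_1,\dots,b_I$ be vectors with $Q_mb_j\neq0$ for all $m,j$. Let $h_m$ be continuous on $[0,\varepsilon)$, and let $\psi_j$ be continuous and constant in the direction $b_j$. If*
$$\sum_{m=1}^Lh_m(Q_m(t))=\sum_{j=1}^I\psi_j(t)\tag{8}$$
*near the origin, then every $h_m$ is a polynomial near 0. If (8) holds on $\mathbb R^n$, then every $h_m$ is a polynomial on $[0,\infty)$.*

*Proof.* The operator $\partial=\partial_{b_1}\cdots\partial_{b_I}$ annihilates the right side of (8) in the sense of distributions. Thus
$$\sum_m\partial\big[h_m(Q_m)\big]=0.\tag{9}$$

*Step 1: every $h_m$ is a log-power sum.* Choose a ball $U$ on whose closure all $Q_m$ are positive. In (8), replace $t$ by $\sqrt r\,t$, pair with a test function in $r$, and apply $\partial$. This gives
$$\sum_m\big(p_m(t,\theta)h_m\big)\big(rQ_m(t)\big)=0,\qquad p_m(t,\alpha)=Q_m^{-\alpha}\,\partial Q_m^\alpha .$$
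The coefficient of $\alpha^I$ in $p_m$ is $\prod_j(\partial_{b_j}Q_m/Q_m)$, which is not identically zero.

Write $p_m=\sum_j\rho_{m,j}(t)\kappa_{m,j}(\alpha)$, with linearly independent rational functions $\rho_{m,j}$ and nonzero polynomials $\kappa_{m,j}$. By Lemma 3, $\kappa_{m,1}(\theta)h_m$ is a log-power sum near 0. Hence so is $h_m$. In the global case this holds on $(0,\infty)$.

By Note 1 it remains to show that a branch of $h_1$, say, is holomorphic at 0.

*Step 2: $Q_1$ has rank at least 2.* Take a line as in Lemma 1, with $a$ small and $\partial_{b_j}Q_1(a)\ne0$ for all $j$. For small real $\tau$, equation (9) reads
$$\sum_m\sum_{l=0}^IP_{m,l}(\tau)\,h_m^{(l)}(q_m(\tau))=0,\tag{10}$$
where the $P_{m,l}$ are polynomials and $P_{1,I}(\tau)=\prod_j\partial_{b_j}Q_1(a+\tau v)$.

Continue (10) analytically towards a root $\tau_*$ of $q_1$, along a path that avoids the roots of all $q_m$. Then:

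1. The terms with $m\ge2$ are holomorphic at $\tau_*$, because $q_m(\tau_*)\ne0$.
2. The function $x=q_1(\tau)$ is a local coordinate, because the root is simple.
3. We have $P_{1,I}(\tau_*)\neq0$, because $P_{1,I}$ is a product of nonzero real affine functions and $\tau_*$ is not real.

So the continued branch of $h_1$ solves an inhomogeneous linear differential equation whose data are holomorphic at $x=0$ and whose leading coefficient does not vanish there. It therefore extends holomorphically to 0.

*Step 3: $Q_1=\ell^2$ for a linear form $\ell$.* Choose a small $a\in\ker\ell$ with $Q_m(a)>0$ for $m\ge2$. This is possible because a shape that vanishes on $\ker\ell$ equals $Q_1$. The terms of (9) with $m\ge2$ are analytic near $a$.

Put $f(u)=h_1(u^2)$. The first term of (9) is $f^{(I)}(\ell)\prod_j\ell(b_j)$, and the product is nonzero. Hence $f^{(I)}$ is analytic at 0, and so is $f$. Since $f$ is even, $h_1$ is holomorphic at 0. ∎

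**Theorem 1 (Identifiability Theorem for underdetermined 𝕂-ISA).** *Suppose two representations of the form (1) give the same distribution of $z$. Then they have the same number of sources and, after a permutation, the same shapes. The radial exponents of corresponding sources differ by a polynomial near 0.*

*More generally, suppose two representations of the form (3) give the same distribution. If the range of a shape $Q_m$ of the first lies in none of the interference subspaces of either representation, then $Q_m$ is also a shape of the second. In particular, the full-rank shapes are always determined.*

*Proof.* Compute $\ln|\varphi_z|$ near 0 from both representations and subtract. A nonzero noise term is a linear function of a shape, so all source and noise terms have the form $h(Q(t))$. Collect the terms belonging to the same shape.

Let $V_1,\dots,V_I$ be the interference subspaces of both representations. Move the interference terms to the right side, together with the terms whose shape has range inside some $V_j$. Each moved term is constant in all directions orthogonal to its subspace $V_j$.

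For a remaining shape $Q$, the intersection $\ker Q\cap V_j^\perp$ is a proper subspace of $V_j^\perp$. So we can choose $b_j\in V_j^\perp$ with $Qb_j\neq0$ for all remaining $Q$. By Proposition 1, each remaining collected function is a polynomial near 0.

If $Q_m$ were not a source shape of the second representation, its collected function would be $g_m(x)+cx$. Marcinkiewicz' theorem would then make $s^m$ normal, which is excluded. So $Q_m$ occurs in the second representation, and the two radial exponents differ by a polynomial. Exchanging the representations completes the proof. ∎

*Note 3.* Only $|\varphi_{s^m}|$ was used. By Cramér's theorem, the identification of the shapes therefore remains valid when only $|\varphi_{s^m}|$ is radial. This covers every real scalar source, so the classical identifiability of real underdetermined ICA [7,8] is included.

The multivariate Skitovich–Darmois theorem [19], used in [4,5], requires each coefficient matrix to be invertible or zero. For spherical variables this requirement can be dropped.

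**Corollary 1.** *Let $u^1,\dots,u^M$ be independent spherical variables, and let $B_m,C_m$ be matrices of compatible sizes and arbitrary ranks. If $y=\sum_mB_mu^m$ and $y'=\sum_mC_mu^m$ are independent, then every $u^m$ with $B_m\ne0$ and $C_m\neq0$ is normal.*

*Proof.* In $[y;y']=\sum_m[B_m;C_m]u^m$, discard the zero terms and put the normal terms into the noise. Merge the other terms according to shape. The merged sources are non-normal by Cramér's theorem, so we obtain a representation of the form (1).

A second representation, $[y;0]+[0;y']$, consists of interference only. By Theorem 1, the range of $[B_m;C_m]$ lies in one of the two coordinate subspaces whenever $u^m$ is not normal. ∎

### 4.3 Connection to the Cost Function

We return to model (1). Put $G_m(x)=g_m(4x)-4g_m(x)$. The non-degeneracy condition is:

**(ND)** No $G_m$ coincides near 0 with a log-power sum all of whose exponents $\alpha$ are integers.

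**Proposition 2.** *Assume (ND). For distinct candidate shapes, $J(\mathbf R)=0$ if and only if every $Q_m$ is among $R_1,\dots,R_K$.*

*Proof.* Write
$$q_{m,\sigma}(\mathbf t)=Q_m(w_\sigma)=Q_m(t_{\sigma(0)})\,\pi_\sigma.$$
If $Q_m=R_l$, then exchanging $\sigma(0)$ and $\sigma(l)$ leaves $q_{m,\sigma}$ unchanged and reverses the parity of $\sigma$. Source $m$ then contributes the same factor to both products in (4). So does the noise, since $\varphi_\nu(2w)=\varphi_\nu(w)^4$. This proves the "if" part.

For the converse, evaluate (4) at $r^{1/(2K+2)}\mathbf t$, which multiplies each $w_\sigma$ by $\sqrt r$. There is $r_0>0$ such that both products are at least $1/2$ for $r<r_0$, for all $\mathbf R$ and all $\|t_i\|\le1$. By (2), the logarithm of their quotient is
$$\Lambda(\mathbf R,\mathbf t,r)=\sum_{m,\sigma}\operatorname{sgn}(\sigma)\,G_m\big(r\,q_{m,\sigma}(\mathbf t)\big),\tag{11}$$
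and
$$|\Lambda(\mathbf R,\mathbf t,r)|\le2\,\big|D(\mathbf R,r^{1/(2K+2)}\mathbf t)\big|.\tag{12}$$

Suppose $J(\mathbf R)=0$. Then $\Lambda=0$ by continuity. Call $m$ *missing* if $Q_m$ is not a candidate, and suppose some $m$ is missing. The terms of the other indices cancel in (11).

Each $q_{m,\sigma}$ is a product $\prod_iS_i(t_i)$ of shapes. Even up to a constant factor, it determines the sequence $(S_i)$. For missing $m$, this sequence determines both $m$ and $\sigma$. So these polynomials are pairwise non-proportional. By Lemma 3, $G_m$ is a log-power sum near 0 for every missing $m$.

By (ND), these sums contain a non-integer exponent $\alpha$. Let $k$ be the highest power of the logarithm that accompanies $\alpha$ in any of them. Let $c_m$ be the coefficient of $x^\alpha\ln^kx$ in $G_m$, and put $F=\sum_{m\text{ missing}}c_mQ_m^\alpha$. The coefficient of $r^\alpha\ln^kr$ in (11) is
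$$\det\big[F(t_i),\,R_1(t_i)^\alpha,\dots,R_K(t_i)^\alpha\big]_{i=0,\dots,K}.$$
By homogeneity it vanishes for all $t_i$ at which the forms are positive. Hence $F,R_1^\alpha,\dots,R_K^\alpha$ are linearly dependent. Since not all $c_m$ are zero, this contradicts Lemma 2. ∎

From now on $K=M$. Put
$$\operatorname{dist}(\mathbf R)=\min_{\omega}\max_m\|R_{\omega(m)}-Q_m\|,$$
where $\omega$ runs over the permutations of $\{1,\dots,M\}$. Let $\Theta_\delta$ be the compact set of $M$-tuples of shapes whose pairwise distances are at least $\delta>0$.

**Proposition 3.** *Assume (ND), and let $\mathbf Q=(Q_1,\dots,Q_M)\in\Theta_\delta$. There is $c>0$ such that $J(\mathbf R)\ge c\operatorname{dist}(\mathbf R)$ on $\Theta_\delta$.*

*Proof.* Suppose not. The function $J$ is continuous. By compactness and Proposition 2, after reordering there is a sequence $\mathbf R^{(k)}\to\mathbf Q$ with
$$\eta_k=\|\mathbf R^{(k)}-\mathbf Q\|>0,\qquad J(\mathbf R^{(k)})=o(\eta_k),\qquad \frac{\mathbf R^{(k)}-\mathbf Q}{\eta_k}\to(H_1,\dots,H_M)\neq0 .$$
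Each form $H_m$ has trace zero.

The cancellation in the first paragraph of the previous proof lets us write (11) as
$$\Lambda=\sum_{m,\sigma}\operatorname{sgn}(\sigma)\Big[G_m\big(rQ_m(t_{\sigma(0)})\pi_\sigma\big)-G_m\big(rR_m(t_{\sigma(0)})\pi_\sigma\big)\Big].$$
Let $U$ be any ball of values of $\mathbf t$ on whose closure $\|t_i\|<1$ and all $Q_m(t_i)>0$. Take $\mathbf R=\mathbf R^{(k)}$, integrate against a test function $\chi(r)$ supported in $(0,r_0)$, and divide by $\eta_k$.

The left side tends to zero in $L^1(U)$ by (12). The right side converges uniformly on $U$, because $x\mapsto\int\chi(r)G_m(rx)\,dr$ is smooth for $x>0$. Therefore, as a distribution in $r$,
$$\sum_{m,\sigma}\operatorname{sgn}(\sigma)\,\frac{H_m(t_{\sigma(0)})}{Q_m(t_{\sigma(0)})}\,(\theta G_m)\big(r\,q_{m,\sigma}(\mathbf t)\big)=0,\tag{13}$$
where $q_{m,\sigma}$ is now formed with $\mathbf R=\mathbf Q$.

The polynomial $q_{m,\sigma}$ determines $m$, since $Q_m$ is its repeated shape. It determines $\sigma$ up to exchanging $\sigma(0)$ and $\sigma(m)$. The two corresponding terms of (13) have the joint coefficient
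$$\pm\left[\frac{H_m(t_{\sigma(0)})}{Q_m(t_{\sigma(0)})}-\frac{H_m(t_{\sigma(m)})}{Q_m(t_{\sigma(m)})}\right].$$
If $H_m\ne0$, this is not identically zero, because a nonzero traceless form is not a multiple of $Q_m$. For these $m$, Lemma 3 shows that $\theta G_m$ is a log-power sum near 0. It has a non-integer exponent, since otherwise integration would contradict (ND).

As before, take a non-integer exponent $\alpha$ with its highest accompanying power of the logarithm, and extract that coefficient from (13). We obtain constants $c_m$, with not all $c_mH_m$ zero, such that
$$\sum_mc_mH_mQ_m^{\alpha-1},\quad Q_1^\alpha,\ \dots,\ Q_M^\alpha$$
are linearly dependent. The last $M$ functions are independent by Lemma 2. Hence, for some constants $a_m$,
$$\sum_m(c_mH_m-a_mQ_m)\,Q_m^{\alpha-1}=0.$$
Lemma 2 now gives $c_mH_m=a_mQ_m$. Taking traces, $a_m=0$, so every $c_mH_m$ is zero. This is a contradiction. ∎

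### 4.4 Proof of the Estimation Theorem

Let $z(1),\dots,z(T)$ be i.i.d. observations. Define $\hat D$ and $\hat J$ by (4) and (5), with $\varphi$ replaced by
$$\hat\varphi(w)=\frac1T\sum_{k=1}^T\cos\langle w,z(k)\rangle.$$

**Theorem 2 (Estimation Theorem for underdetermined 𝕂-ISA).** *Assume model (1) and (ND). Let $M$ and a number $\delta>0$ with $\mathbf Q\in\Theta_\delta$ be given. Then every measurable minimizer $\hat{\mathbf R}$ of $\hat J$ on $\Theta_\delta$ satisfies*
$$E\operatorname{dist}(\hat{\mathbf R})^2\le C_0/T\qquad(T\ge1).$$
*The constant $C_0$ depends on the distribution of $z$ and on $\delta$, but not on $T$.*

*Proof.* Put $\zeta=|\hat\varphi-\varphi|$. Then $E\zeta(w)^2\le1/T$ for each $w$. All factors in (4) have absolute value at most 1, so
$$|\hat D-D|\le\sum_\sigma\big[\zeta(2w_\sigma)+4\zeta(w_\sigma)\big].\tag{14}$$

We bound the density of $w_\sigma$ uniformly in $\mathbf R$. Write $w_\sigma=\lambda t_{\sigma(0)}$, where $\lambda=\sqrt{\pi_\sigma}\le1$ is independent of $t_{\sigma(0)}$. Every shape satisfies $R(t)\ge\langle u,t\rangle^2/n$ for some unit vector $u$. Hence
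$$E\lambda^{-1/2}=\prod_lE\,R_l(t_{\sigma(l)})^{-1/4}$$
is bounded in terms of $n$ and $M$ only. Up to a constant factor, the density of $w_\sigma$ at $w$ is
$$E\big[\lambda^{-n}\mathbf 1_{\lambda\ge\|w\|}\big]\le\|w\|^{1/2-n}\,E\lambda^{-1/2}.$$

Let $\epsilon=\sup_{\mathbf R}|\hat J(\mathbf R)-J(\mathbf R)|$. By (14),
$$\epsilon^2\le C_1\int_{\|w\|\le2}\zeta(w)^2\,\|w\|^{1/2-n}\,dw.$$
The weight is integrable, so $E\epsilon^2\le C_2/T$. Finally,
$$c\operatorname{dist}(\hat{\mathbf R})\le J(\hat{\mathbf R})\le\hat J(\hat{\mathbf R})+\epsilon\le\hat J(\mathbf Q)+\epsilon\le2\epsilon .$$
The four inequalities use, in order:

1. Proposition 3,
2. the definition of $\epsilon$,
3. the minimality of $\hat{\mathbf R}$,
4. the equality $J(\mathbf Q)=0$. ∎

*Note 4.* As in the Separation Theorem of [4], identification splits into low-dimensional tasks and a permutation step. Let $n\ge2$. By Lemma 1, the shapes remain nonzero and non-proportional on almost every 2-plane $\Pi\subseteq\mathbb R^n$. Project $z$ onto the span of $\Pi$ and two coordinate axes. This gives a real model (1) of dimension at most 4, whose shapes Theorem 1 identifies. Matching their restrictions to $\Pi$ fixes the permutations and scales. Running over all pairs of axes gives every entry of every $Q_m$.

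## 5 Sufficient Conditions of the Estimation Theorem

Theorem 1 does not need (ND). For Theorem 2, we verify it in two classes of sources. Both proofs cover the real and the complex case. We omit the index $m$.

### 5.1 Gaussian Scale Mixtures

A *Gaussian scale mixture* is a variable $s=\sqrt v\,\xi$, where $\xi$ is standard normal on the underlying real space and $v\ge0$ is independent of $\xi$. The spherical Laplace, Student and stable distributions belong to this class. So do the sources of the full-rank model of [6], when their variances are treated as independent random variables.

**Proposition 4.** *Every non-normal Gaussian scale mixture satisfies (ND).*

*Proof.* Here $g(x)=\ln Ee^{-xv/2}$. It is analytic, convex and nonpositive on $(0,\infty)$, and $g(0)=0$. So $g(x)/x$ is nondecreasing and has a finite limit at infinity. Therefore
$$\frac{G(x)}{4x}=\frac{g(4x)}{4x}-\frac{g(x)}{x}\to0\qquad(x\to\infty).$$

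Suppose $G$ is a log-power sum with integer exponents near 0. By analyticity it is the same sum on $(0,\infty)$. Since $G(x)\to0$ as $x\to0$, all exponents are at least 1. Since $G(x)=o(x)$ at infinity, $G=0$. The monotone function $g(x)/x$ is then constant, so $s$ is normal. ∎

### 5.2 Sources with All Moments Finite

This class contains the uniform distributions on spheres and balls, and the sources with exponential or lognormal radius.

**Proposition 5.** *Every non-normal spherical source with all moments finite satisfies (ND).*

*Proof.* The function $g$ has an asymptotic expansion at 0 in nonnegative integer powers of $x$. So does $G$, and $G(x)=O(x^2)$. If $G$ is a log-power sum with integer exponents, it must therefore be a polynomial without constant or linear term.

Then there is a polynomial $P$ with $P(4x)-4P(x)=G(x)$, $P(0)=0$ and $P'(0)=g'(0)$. The difference $f=g-P$ satisfies $f(4x)=4f(x)$ and $f(x)=o(x)$ near 0. Hence $f(x)=4^kf(4^{-k}x)\to0$ as $k\to\infty$. Thus $g=P$ near 0, and $s$ is normal by Marcinkiewicz' theorem. ∎

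### 5.3 Summary of Sufficient Conditions

Table 1 collects the results for model (1). Its last column refers to the Appendix.

**Table 1.** Results for non-normal spherical sources with distinct shapes.

| Sources | Number and shapes identifiable | Mean squared error $O(1/T)$, given $M$ and $\delta$ | Images unique up to normal summands |
|---|---|---|---|
| arbitrary | yes | under (ND) | if $\varphi_z$ has no zeros and (15) holds |
| all moments finite | yes | yes | if $\varphi_z$ has no zeros and (15) holds |
| Gaussian scale mixtures | yes | yes | yes, within this class |

## 6 Conclusions

Non-normal spherical sources do not need separate subspaces to be identified. Distinct shapes suffice, in the real and the complex case, for any finite number of sources and under unknown normal noise. Under (ND), with $M$ and $\delta$ given, the shapes can be estimated at the parametric rate from 1-dimensional projections, without estimating any source distribution.

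These results identify the model. Individual source values cannot in general be recovered from a non-invertible mixture. Theorem 2 is a statistical statement: the cost involves $(M+1)!$ permutations, we give no efficient method for minimizing it, and its constant is not uniform over source distributions.

## Appendix: Uniqueness of the Source Distributions

Consider two representations (1) of the same observation, with the shapes matched by Theorem 1. If $\varphi_z$ has no zeros, the radial exponents $g_m,\tilde g_m$ are defined on $[0,\infty)$.

We say that the representations *agree up to normal summands* if every $g_m-\tilde g_m$ is linear. Then one of the two images of source $m$ is distributed as the other plus an independent normal variable. The following theorem is the counterpart of the criteria for scalar sources in [7,8].

**Theorem 3 (Ambiguities of the source distributions).** *Fix distinct shapes $Q_1,\dots,Q_M$ of model (1).*

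*(a) The following are equivalent.*

- *Any two representations with these shapes of an observation with non-vanishing characteristic function agree up to normal summands.*
- *The shapes satisfy*
$$Q_1^k,\dots,Q_M^k\ \text{ are linearly independent for every integer }k\ge2.\tag{15}$$

*(b) Let $M_0=\binom{N+3}{4}$ for 𝕂 = ℝ, and $M_0=\binom{N+1}{2}^2$ for 𝕂 = ℂ. If $M\le M_0$, then (15) holds for almost all matrices $A_m$ of any prescribed sizes. If $M>M_0$, it never holds.*

*(c) Two representations of the same observation whose sources are all Gaussian scale mixtures agree up to normal summands, for every $M$.*

*Proof.* (a) Subtract the two versions of (2), which now hold on $\mathbb R^n$. Treat the noise terms as in Theorem 1. The global form of Proposition 1 shows that $g_m-\tilde g_m=\sum_{k\ge1}c_{m,k}x^k$ is a polynomial on $[0,\infty)$. For $k\ge2$, the terms of degree $2k$ give $\sum_mc_{m,k}Q_m^k=0$. Under (15), only the linear coefficients remain.

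Conversely, let $\sum_mc_mQ_m^k=0$ be a nontrivial real relation with $k\ge2$. We claim that for $c\ge0$ and large $\lambda$,
$$\exp\big(-\lambda\|u\|-c\|u\|^{2k}\big)\tag{16}$$
is a characteristic function on $\mathbb R^n$.

For $c=0$ it belongs to the Cauchy density $p_\lambda(x)\propto(\lambda^2+\|x\|^2)^{-(n+1)/2}$. For $c>0$ it is the Fourier transform of $p_\lambda*\kappa$, where $\kappa$ is a real Schwartz function with integral 1. The function $(\lambda^2+\|x\|^2)^{1/2}$ is 1-Lipschitz and at least $\lambda$. Hence
$$\left|\frac{(p_\lambda*\kappa)(x)}{p_\lambda(x)}-1\right|\le\int|\kappa(y)|\Big[\big(1+\|y\|/\lambda\big)^{n+1}-1\Big]dy .$$
The right side does not depend on $x$ and tends to 0 as $\lambda\to\infty$. So $p_\lambda*\kappa$ is a density for large $\lambda$, which proves the claim.

Take $A_m=Q_m^{1/2}$ and one large $\lambda$. Use (16) with $c=\max(c_m,0)$ in the first representation, and with $c=\max(-c_m,0)$ in the second. All sources are spherical and non-normal. The two observations have the same non-vanishing characteristic function, but $g_m-\tilde g_m=-c_mx^k$.

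(b) In the real case, $Q^k$ is a form of degree $2k$. Such forms make up a space of dimension $\binom{N+2k-1}{2k}$. In the complex case, $Q^k$ is a real-valued form of bidegree $(k,k)$, and the dimension is $\binom{N+k-1}{k}^2$. Both dimensions are nondecreasing in $k$ and equal $M_0$ at $k=2$. So (15) fails for $M>M_0$.

By polarization, each of these spaces is spanned by the functions $|a^*t|^{2k}$ with $a\in\mathbb K^N$. For $M\le M_0$ and fixed $k$, independence therefore holds for some rank-one matrices $A_m$ of the prescribed sizes. It then holds outside a proper algebraic set. A countable union of such sets has measure zero.

(c) The characteristic functions are positive. If $P(v\le a)>0$, then
$$0\ge g(x)\ge\ln P(v\le a)-ax/2.$$
So the polynomials $g_m-\tilde g_m$ found in (a) grow at most linearly, and they are linear. ∎

*Note 5.* For two sensors, $M_0$ is 5 in the real case and 9 in the complex case. The shapes remain identifiable beyond these thresholds.
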